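# Minimum-disturbance steering of two concepts can take a softmax model almost anywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural-gradient steering changes chosen objectives of a language model with the least local disturbance to its output. We determine where a succession of such steps can lead. Consider two or more objectives at a generic softmax read-out of width $d$, with more than $d+1$ tokens not involved in the objectives. The reachable set has dimension exactly $\min\{d,m\}$, where $m$ is the least number of linear-fractional functions of the log-probabilities, sharing one denominator, needed to express the objectives. Steering is therefore locally path independent only when the objectives are themselves of this form, up to reparameterisation. Token log-odds qualify; probabilities of multi-token concepts do not. If two concepts together involve more than $d$ tokens, minimum-disturbance steering reaches almost every activation and approximates every continuous path of activations. Behind a generic residual block, Euclidean damping gives any two independent objectives a full-dimensional reachable set.

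---

An intervention should change what was requested and as little else as possible. For small changes, the Fisher metric of the next-token distribution measures the disturbance, and the natural gradient minimises it [1]. Picozzi [2] predicts the resulting saving across language models, combines several objectives in one solve and builds finite paths by recomputing the direction after each step. That study also steers a model once around the months of the year and finds it displaced from its starting point. This suggests a question that local optimality leaves open: if every step is the least disturbing one, where can the model end up?

For one linear probe at the read-out, Park et al. [3] show that steering along a line in mean coordinates is optimal at finite range. FishBack [4] iterates the local step for one concept at internal layers. Order-invariant natural-gradient learning has been shown to characterise exponential families [5]; that result fixes the objectives as log-likelihoods and varies the model. Lie brackets have been used to study order effects in language-model training [6] and to count the conservation laws of training flows [7], and we use the same counting principle.

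In robotics, Shamir and Yomdin [8] identified the Lie-bracket obstruction to repeatable least-norm control. Lobry [9] proved that a generic pair of vector fields is controllable. Neither result determines the brackets of steering fields, which form a finite-dimensional family with considerable structure.

Here we compute the generic reachable dimension for every analytic choice of objectives that leaves enough of the vocabulary untouched. Translation and dilation symmetries of the objectives, written in log-probabilities, produce conservation laws, and generically there are no others. For two expected scores we also determine the reachable set globally.

## Results

### Closed loops in the objectives need not close in the output

Let $p_h=\mathrm{softmax}(Wh+b)$ be a law on $V$ tokens, with $h\in\mathbb R^d$, read-out rows $w_a$, mean $\mu=\mathbb E_{p_h}w$ and output Fisher metric $H=\mathrm{Cov}_{p_h}(w)$. Given objectives $\phi=(\phi_1,\dots,\phi_k)$, a velocity has least Fisher cost for the objective change it produces exactly when

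$$\dot h=\sum_{i=1}^k c_i(t)X_i(h),\qquad X_i=H^{-1}\nabla\phi_i. \tag{1}$$

We call solutions of Eq. (1) *minimum-disturbance paths*. The *control dimension* $N_{\rm ctl}(h)$ is the dimension of the set they reach from $h$.

One objective reaches a curve. With two, steering the objectives around a coordinate square of side $t$ ends at a point $h'$ with

$$\mathrm{KL}(p_h\Vert p_{h'})=\frac{t^4}{2(\det M)^2}\min_{c\in\mathbb R^2}\lVert\kappa-D\phi^\top c\rVert_{H^{-1}}^2+O(t^5), \tag{2}$$

where $M=D\phi\,H^{-1}D\phi^\top$ and $\kappa=(\nabla^2\phi_2)X_1-(\nabla^2\phi_1)X_2$ (Proposition 1). Such residues can open directions that neither objective requested.

### The log-linear rank of the objectives fixes the control dimension

Suppose the objectives are analytic functions of the log-probabilities $\ell$ of a set $C$ of $n$ tokens. Their *log-linear rank* $m$ is the least number of ratios $\lambda_1(\ell)/\lambda_0(\ell),\dots,\lambda_m(\ell)/\lambda_0(\ell)$ of affine functions that determine them locally. For $k$ independent objectives with $2\le k\le d$, and $V\ge n+d+1$,

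$$N_{\rm ctl}=\min\{d,m\} \tag{3}$$

for almost every read-out and starting point (Theorem 6). The upper bound holds without exception.

| Two independent objectives | $m$ |
|---|---|
| Token log-probabilities or log-odds | $2$ |
| Contrasts $p(A_i)/p(A_i\cup B_i)$ on four disjoint sets with $n$ tokens in total | $n-2$ |
| Expected scores, including probabilities of token sets, involving $n$ tokens | $n$ |

When $d>k$, steering at a generic read-out is thus locally path independent exactly when $m=k$ (Corollary 7). Some condition on the vocabulary is necessary. If $d=V-1$, steering expected scores is exponential tilting, which is path independent. Their path dependence is caused by the limited width of the read-out.

### Two expected scores can trace any path

Let $\phi=\sum_ap_h(a)r_a$, where the scores $r_a$ span $\mathbb R^2$ and are non-zero exactly on $C$. Even separate control of all $n$ token probabilities confines a path from $h_0$ to

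$$\mathcal S(h_0)=\Big\{h:\ \mu(h)=c_0\,\mu(h_0)+\sum_{a\in C}c_aw_a,\quad c_0>0,\quad c_0+\sum_{a\in C}c_a=1\Big\}. \tag{4}$$

Two scores already reach essentially all of this set. Let $d\ge3$ and $V\ge n+d+2$. For almost every $W$, every bias and almost every $h_0$, they reach $\mathcal S(h_0)$ apart from a subset of codimension at least two, and they approximate every continuous path from $h_0$ within it (Theorem 8).

If $n>d$, then $\mathcal S(h_0)$ is the whole activation space. In particular, the model can be carried along any path in a level set of the scores, with both scores kept within any prescribed tolerance and every step locally optimal. For smaller concepts, each token contributes one dimension. The cosine and sine coordinates of a twelve-month cycle control twelve dimensions whenever $d\ge12$.

### Euclidean damping at an internal layer removes the conservation laws

At an internal layer, $H$ in Eq. (1) is replaced by $G+\alpha I$, where $G$ is the pullback Fisher metric [2,4]. Suppose the intervention is followed by a generic residual block with at least $d-2$ neurons, and then by any analytic network. For each fixed $\alpha>0$, any two independent analytic objectives have $N_{\rm ctl}=d$ almost everywhere (Theorem 9). This includes log-odds of multi-token continuations.

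## Discussion

Minimum disturbance is a property of individual steps. With one log-odds objective at the read-out, it also gives an optimal endpoint [3]. With two broad concepts, it leaves the endpoint essentially unconstrained. A system that repeatedly rebalances such concepts should therefore measure disturbance from the original activation, or use objectives with $m=k$. Updates solved once and then reused are unaffected.

The results concern reachability and give no bound on the length of the required paths, which may be very large. The generic statements do not certify a particular trained checkpoint, although Eq. (2) can be evaluated on one. We report no experiments and do not claim that this mechanism accounts for the residual measured in [2]. Theorems 6 and 8 concern the activation entering the affine read-out. Theorem 9 assumes constant damping and an unnormalised first block.

## Methods

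**Read-out and objectives.** The rows of $W$ affinely span $\mathbb R^d$. With $\psi(h)=\log\sum_ae^{w_a^\top h+b_a}$, we have $\mu=\nabla\psi$ and $H=\nabla^2\psi\succ0$. The map $\mu$ is an analytic diffeomorphism onto the interior of the convex hull of the rows [10].

Objectives have the form $\phi=f(\ell)$, where $\ell=(\log p_h(a))_{a\in C}$ and $n=|C|<V$. The map $f$ is analytic on the convex set $\Omega=\{\ell\in\mathbb R^n:\sum_ae^{\ell_a}<1\}$, and $Df$ has rank $k$ somewhere. Controls in Eq. (1) are piecewise continuous.

**Orbits.** The *bracket span* of a family of vector fields at a point is the span of the fields and all their iterated Lie brackets there. It is unchanged by invertible analytic recombination of the fields. We use the orbit theorem [11,12]: for analytic fields, each reachable set is an immersed manifold whose tangent spaces are the bracket spans.

Consequently, $N_{\rm ctl}$ is the dimension of the bracket span and is constant along the flows. This constancy also holds for holomorphic fields. If the bracket span is the full tangent space throughout a connected manifold, any two of its points can be joined.

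**Ax's theorem** [13, Theorem 3]. Let $\theta_1,\dots,\theta_N$ be analytic functions on a connected manifold, linearly independent over $\mathbb Q$ modulo constants, whose Jacobian has generic rank $e$. Then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\theta_1,\dots,\theta_N,e^{\theta_1},\dots,e^{\theta_N})\ge N+e.$$

**Conventions.** "Almost every" refers to Lebesgue measure. In the proofs, $O(\varepsilon^j)$ denotes $\varepsilon^j$ times a function jointly analytic in $\varepsilon$ and the other variables.

## Supplementary Information

**Organisation.** Note 1 derives the loop formula and the conservation laws. Note 2 constructs read-outs on which brackets can be computed. Notes 3 and 4 use them to prove the local and global theorems, and Note 5 treats damping.

### 1. Loops, symmetries and conservation laws

**Proposition 1 (residue of a small loop).** If $k=2$ and $D\phi(h)$ has rank two, then Eq. (2) holds.

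*Proof.* In the coordinates $\mu$, the field $X_i$ has components $\nabla\phi_i$. Hence $[X_1,X_2]=H^{-1}\kappa$. The fields $Y_i=\sum_j(M^{-1})_{ij}X_j$ satisfy $Y_i\phi_j=\delta_{ij}$, and the loop displaces $h$ by $\delta=\pm t^2[Y_1,Y_2]+O(t^3)$.

This bracket annihilates $\phi$, so it is $H$-orthogonal to $X_1$ and $X_2$. Modulo those fields it equals $[X_1,X_2]/\det M$. Substitution in $\mathrm{KL}=\frac12\delta^\top H\delta+O(\lVert\delta\rVert^3)$ proves the formula. ∎

The infinitesimal translations and dilations that preserve $f$ form the space

$$\mathcal Z=\{(z,\tau)\in\mathbb R^n\times\mathbb R:\ Df(\ell)(z-\tau\ell)=0\text{ for all }\ell\in\Omega\}.$$

**Lemma 2 (log-linear rank).** For every $\ell^0\in\Omega$, the map $(z,\tau)\mapsto z-\tau\ell^0$ is injective on $\mathcal Z$. Moreover, $m=n-\dim\mathcal Z\ge k$.

*Proof.* If injectivity fails, then $(\ell^0,1)\in\mathcal Z$. This makes $f$ constant on all segments from $\ell^0$, a contradiction.

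Put $m'=n-\dim\mathcal Z$. Choose a basis $\lambda_0,\dots,\lambda_{m'}$ of the linear forms vanishing on $\mathcal Z$, with $\lambda_0(\ell^0,1)\ne0$. Near $\ell^0$, the differential of $\ell\mapsto(\lambda_j(\ell,1)/\lambda_0(\ell,1))_{j\ge1}$ has kernel $\{z-\tau\ell:(z,\tau)\in\mathcal Z\}$. This map is therefore a submersion through which $f$ factors locally, so $m\le m'$.

Conversely, suppose $f$ factors through $m$ ratios on an open set. The common kernel of their $m+1$ linear forms lies in $\mathcal Z$ by analytic continuation, so $m'\le m$. Finally, $Df$ has rank $k$ somewhere, so $m\ge k$. ∎

The three entries of the table follow.

- For $f=L\ell$, we have $\mathcal Z=\ker L\times\{0\}$.
- For contrasts, the conditional means of $z-\tau\ell$ on $A_i$ and $B_i$ must agree. Shifting $\ell$ on $A_i$ forces $\tau=0$, and then $z$ is constant on each $A_i\cup B_i$.
- For scores, $\sum_ar_ae^{\ell_a}(z_a-\tau\ell_a)\equiv0$ forces $(z,\tau)=0$.

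The conservation laws are most easily written using the familiar pseudo-counts of exponential-family estimation. Fix $h_0$, put $\mu_0=\mu(h_0)$, and define $h(\xi)$ for small $\xi\in\mathbb R^n$ by

$$(1+\mathbf 1^\top\xi)\,\mu(h)=\mu_0+\sum_{a\in C}\xi_aw_a. \tag{5}$$

Let $E$ be the $d\times n$ matrix with columns $w_a-\mu$, $a\in C$. The *lifted fields* on $\xi$-space are $\widehat X_i=\nabla f_i(\ell(h(\xi)))$.

**Lemma 3 (conservation laws).**

*Lift.* The differential of $h(\xi)$ maps the bracket span of the $\widehat X_i$ at zero onto that of the $X_i$ at $h_0$.

*Conservation.* There is an analytic function $\Psi$ with $\nabla\Psi(\xi)=\ell(h(\xi))$. For $(z,\tau)\in\mathcal Z$, every $\widehat X_i$ annihilates $z^\top\xi-\tau\Psi$.

*Proof.* Differentiating Eq. (5) gives $(1+\mathbf 1^\top\xi)H\,dh=E\,d\xi$. Since $\nabla\phi_i=E\nabla f_i$, the field $(1+\mathbf 1^\top\xi)\widehat X_i$ is mapped to $X_i$, and brackets are mapped to brackets.

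Equation (5) also says that $h(\xi)$ is a critical point of $\mu_0^\top h-\psi(h)+\xi^\top\ell(h)$. Its critical value $\Psi(\xi)$ therefore has gradient $\ell(h(\xi))$. Thus $\widehat X_i(z^\top\xi-\tau\Psi)=\nabla f_i^\top(z-\tau\ell)=0$. ∎

### 2. Read-outs with computable brackets

**Proof map.** We construct read-outs for which steering is a small perturbation of an integrable system. Lemma 4, a rescaling argument in the tradition of Poincaré and Melnikov, reduces bracket generation to showing that certain one-forms are not closed. Lemma 5 supplies the directions that detect this.

**Lemma 4 (perturbation of an integrable system).** Let $Y_1,\dots,Y_k$ be vector fields and $F_1,\dots,F_{N-k}$ functions near the origin of $\mathbb R^N$ or $\mathbb C^N$, jointly analytic in the state and $\varepsilon$. Assume that $F_s(0)=0$ for all $\varepsilon$. Assume that at $\varepsilon=0$ the $Y_i(0)$ are independent, as are the $dF_s(0)$. Suppose

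$$Y_iF_s=\varepsilon^{o_s}a_{is}$$

with integers $o_s\ge1$ and analytic $a_{is}$. At $\varepsilon=0$, define one-forms on the leaf $\Lambda=\{F=0\}$ by $\omega_s(Y_i)=a_{is}$.

If the germs $d\omega_s$, $s\in I$, are linearly independent over the constants, then for all small $\varepsilon\ne0$ the bracket span at the origin has dimension at least $k+|I|$, and the $dF_s$, $s\in I$, are independent on it. The conclusion is locally uniform in further analytic parameters.

*Proof.* Complete $F$ to coordinates $(u,F)$ and substitute $F_s=\varepsilon^{o_s}\zeta_s$. In the coordinates $(u,\zeta)$, the fields extend analytically to $\varepsilon=0$. There they are an invertible recombination of

$$\partial_{u_i}+\sum_s\omega_s(\partial_{u_i})\,\partial_{\zeta_s}.$$

The iterated brackets of these fields include $\sum_s\partial_u^{\nu}(d\omega_s)_{ij}\,\partial_{\zeta_s}$ for every multi-index $\nu$. If $\sum_ic_i'du_i+\sum_{s\in I}c_sd\zeta_s$ annihilates the bracket span at zero, analyticity gives $\sum_{s\in I}c_sd\omega_s=0$. Hence $c=0$, and then $c'=0$.

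This independence is witnessed by one non-zero minor, which remains non-zero for nearby $\varepsilon$ and parameters. For $\varepsilon\ne0$, the substitution is a change of coordinates. ∎

Fix $\ell^0$ at which $L=Df(\ell^0)$ has rank $k$, and put

$$g_{z,\tau}(x)=Df(\ell^0+x)(z+\tau x).$$

The *initial term* of a non-zero germ is its lowest non-zero homogeneous Taylor term. For example, $g_{0,1}$ has initial term $Lx$. The initial terms of a finite-dimensional space of germs span a graded space of the same dimension, and every non-zero homogeneous element of that span is an initial term.

**Lemma 5 (test directions).** Let $2\le k\le\rho\le m$.

*Subspace.* There is a $\rho$-dimensional subspace $U\subset\mathbb R^n$ with $LU=\mathbb R^k$ such that, for each non-zero $(z,\tau)\in U\times\mathbb R$, the germ $g_{z,\tau}$ is non-zero and its initial term does not vanish identically on $U$.

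*Directions.* Let $\mathcal P$ be a finite-dimensional space of polynomial maps $U\to\mathbb R^k$ vanishing at zero, with $L|_U\notin\mathcal P$. For a generic list of at least $\dim\mathcal P$ vectors $\beta_j\in U$, the only $P\in\mathcal P$ satisfying

$$L\beta_j\wedge\partial_{\beta_j}P\equiv0\quad\text{for all }j \tag{6}$$

is $P=0$.

*Proof.* Evaluation at $j$ generic points is injective on a $j$-dimensional space of polynomial maps. So is restriction to a generic subspace of dimension at least $j$.

By Lemma 2, the kernel of $(z,\tau)\mapsto g_{z,\tau}$ has dimension $n-m$. It does not contain $(0,1)$, so it meets $U\times\mathbb R$ trivially for generic $U$ of dimension $m$. The initial terms of positive degree span a space of dimension $m+1-k\le m$, which restricts injectively to generic $U$. This proves the first clause for $\rho=m$.

Suppose $U$ works in dimension $\rho>k$. The positive-degree initial terms arising from $U\times\mathbb R$ restrict to a space of dimension $\rho+1-k\le\rho-1$ on $U$. They therefore restrict injectively to a generic hyperplane of $U$, which $L$ still maps onto $\mathbb R^k$. Downward induction proves the first clause.

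For the second, suppose $L\beta\wedge DP(x)\beta=0$ for all $\beta,x\in U$. Then $DP(x)\beta$ is a multiple of $L\beta$ whenever $L\beta\ne0$. Comparing $\beta$, $\beta'$ and $\beta+\beta'$, with $L\beta$ and $L\beta'$ independent, shows that $DP(x)=\lambda(x)L$. Symmetry of second derivatives gives $(\partial_\beta\lambda)L\beta'=(\partial_{\beta'}\lambda)L\beta$, so $\lambda$ is constant. Thus $P=\lambda L$, which forces $P=0$.

Each successive $\beta_j$ can consequently be chosen to reduce the dimension of the solution space of Eq. (6), until it is zero. Success is the non-vanishing of a polynomial minor, so it holds generically. ∎

**The test read-out.** Choose an $n\times d$ matrix $B$ and fewer than $V-n$ auxiliary vectors $y_j$. Specify the rows, and the probabilities at $h=0$, as follows.

- Token $a\in C$ has probability $e^{\ell_a^0}$ and row $\varepsilon^2B_a$.
- For each $j$, one token outside $C$ has probability $\varepsilon^3$ and row $y_j$.
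- The other tokens share the remaining mass equally. They have the common row, of size $O(\varepsilon^2)$, that makes $\mu(0)=0$.

Take $b=\log p_0$. Since $e^{\psi(h)}=1+\sum_ap_0(a)(e^{w_a^\top h}-1-w_a^\top h)$,

$$\psi=\varepsilon^3\chi+O(\varepsilon^4),\qquad \chi(h)=\sum_j(e^{y_j^\top h}-1-y_j^\top h).$$

With $\xi=\varepsilon\eta$, the log-probabilities and Eq. (5) become

$$\ell=\ell^0+\varepsilon^2\{Bh+O(\varepsilon)\},\qquad \nabla\chi(h)=B^\top\eta+O(\varepsilon). \tag{7}$$

At the origin, the differential of Eq. (5) is exactly

$$\varepsilon^{-3}H\,dh=B^\top d\eta. \tag{8}$$

### 3. The control dimension

**Theorem 6 (control dimension).** Let $2\le k\le d$.

*Upper bound.* For every read-out and every $h$, $N_{\rm ctl}(h)\le\min\{d,m\}$.

*Generic equality.* If $V\ge n+d+1$, then for almost every $(W,b)$ equality holds outside a proper analytic subset of $\mathbb R^d$.

*Proof.* By Lemma 2, the conserved functions in Lemma 3 have $n-m$ independent differentials at zero. All brackets annihilate these functions, which proves the upper bound.

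For equality, replace $X_i$ by $\operatorname{adj}(H)\nabla\phi_i$. All bracket minors are then analytic on the entire space of $(W,b,h)$. It suffices to find one triple at which a minor of order $\rho=\min\{d,m\}$ is non-zero.

Take $U$ from Lemma 5. The germs $g_{z,\tau}$ with $z\in U\cap\ker L$ vanish at zero and form a space of dimension $\rho-k+1$. Choose pairs $(z_s,\tau_s)$, $1\le s\le\rho-k$, whose initial terms $P_s$, together with $Lx$, are independent. The $z_s$ then form a basis of $U\cap\ker L$. By Lemma 5, these polynomials remain independent on $U$.

Put $\mathcal P=\operatorname{span}\{P_s|_U\}$ and choose a generic basis $\beta_1,\dots,\beta_\rho$ of $U$. The vectors $l_j=L\beta_j$ are distinct and non-zero. Use the test read-out with

$$B=(\beta_1,\dots,\beta_\rho,0,\dots,0),\qquad y_j=e_j\quad(1\le j\le d).$$

Since $\nabla^2\chi(0)=I$, Eq. (7) determines $h$ analytically in $(\eta,\varepsilon)$. Write $\ell=\ell^0+\varepsilon^2x(\eta,\varepsilon)$. By Lemma 3, $x=\nabla_\eta\Phi$ for the analytic function $\Phi=\int_0^1\eta^\top x(t\eta,\varepsilon)\,dt$. Both $\Phi$ and its gradient vanish at $\eta=0$.

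Extend the $z_s$ to a basis of $\ker L$, with $\tau_s=0$ for the added vectors. On $\eta$-space set

$$Y_i=\nabla f_i(\ell),\qquad F_s=z_s^\top\eta+\tau_s\varepsilon^2\Phi.$$

Then $(Y_iF_s)_i=g_{z_s,\tau_s}(\varepsilon^2x)$ exactly. Lemma 4 applies, with $o_s=2\deg P_s$ for $s\le\rho-k$ and $o_s=2$ otherwise. The leaf is $\eta=L^\top u$, $u\in\mathbb R^k$. For $s\le\rho-k$, its forms are $\omega_{P_s}$, where

$$\omega_P=P\Big(\sum_j\theta_j\beta_j\Big)^{\!\top}du,\qquad \theta_j=\log(1+l_j^\top u).$$

If $\omega_P$ is closed, then

$$\sum_j\frac{l_j\wedge(\partial_{\beta_j}P)(\sum_i\theta_i\beta_i)}{1+l_j^\top u}=0. \tag{9}$$

The $d\theta_j$ have distinct poles, so the $\theta_j$ are linearly independent modulo constants. Their Jacobian has rank $k$, and their exponentials generate $\mathbb C(u)$. By Ax's theorem, the $\theta_j$ are algebraically independent over $\mathbb C(u)$.

We may therefore compare coefficients of monomials in $\theta$ in Eq. (9). The functions $1/(1+l_j^\top u)$ are linearly independent, so Eq. (6) holds and $P=0$. Hence the $d\omega_{P_s}$ are independent.

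For small $\varepsilon>0$, Lemma 4 makes the $\rho-k$ covectors $z_s^\top d\eta$ independent on the lifted bracket span. Since $z_s\in\operatorname{col}B$, Eq. (8) expresses them as functions of $dh$. They vanish on the vectors $Y_i(0)=L^\top e_i$, whose images in $h$-space are independent because $B^\top L^\top$ has rank $k$. Thus $N_{\rm ctl}(0)\ge(\rho-k)+k=\rho$. ∎

Call steering *path independent* in an open set if every minimum-disturbance path within it that restores the objectives also restores $h$.

**Corollary 7 (path independence).** Let $2\le k<d$ and $V\ge n+d+1$. If $m=k$, then for every read-out steering is path independent near each point where $D\phi$ has rank $k$. If $m>k$, then for almost every read-out it is path independent in no non-empty open set.

*Proof.* If $m=k$, the Frobenius theorem gives $k$-dimensional leaves tangent to the $X_i$. Since $D\phi\,H^{-1}D\phi^\top$ is invertible, $\phi$ and the leaf labels form local coordinates. If $m>k$, every non-empty open set contains a local reachable manifold of dimension greater than $k$, on which $\phi$ cannot be injective. ∎

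### 4. Global reachability

Theorem 6 leaves open whether the reachable regions are separated by invariant hypersurfaces. For expected scores, we show that no such walls occur inside $\mathcal S(h_0)$.

**Theorem 8 (global reachability).** Let $\phi=\sum_{a\in C}p_h(a)r_a$, where the $r_a$ are non-zero and span $\mathbb R^2$. Assume $d\ge3$ and $V\ge n+d+2$.

*Confinement.* Every minimum-disturbance path from $h_0$ stays in $\mathcal S(h_0)$.

*Reachability.* For almost every $W$, every $b$ and almost every $h_0$, the set $\mathcal S(h_0)$ is a connected manifold of dimension $\min\{n,d\}$, equal to $\mathbb R^d$ if $n>d$. All its points outside a closed analytic subset of codimension at least two are reachable.

*Approximation.* For the same parameters, every continuous path $[0,1]\to\mathcal S(h_0)$ starting at $h_0$ is a uniform limit of minimum-disturbance paths from $h_0$.

**Proof map.** Failure of bracket generation is an algebraic condition on $(p,W)$. We construct a complete complex projective line of read-outs on which it never occurs, which excludes hypersurfaces of failure that depend on $W$. A direct argument excludes the others. Ax's theorem then transfers the codimension bound to activation space.

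*Proof.* **Algebraic setting.** Let

$$\mathcal A=\{(p,W)\in\mathbb C^V\times\mathbb C^{V\times d}:\mathbf 1^\top p=1\}.$$

Each point defines a germ $p_h(a)\propto p_ae^{w_a^\top h}$ at $h=0$. Let $K(h)$ be the $n\times2$ matrix with rows $p_h(a)r_a^\top$.

Call $(p,W)$ *regular* if, at $h=0$, $K$ has rank two and $[H,\ EK]$ has rank $d$. Equation (5) then defines an $n$-manifold $\mathcal M$ near the origin of $(h,\xi)$-space. The condition $d\xi\in\operatorname{col}K$ defines a rank-two distribution on it. Both depend analytically on $(p,W)$, even where $H$ is singular.

Call a regular point *good* in the following cases:

- $n\le d$, and the bracket span at the origin is all of $T_0\mathcal M$;
- $n>d$, and that span projects onto $h$-space.

Goodness is an open condition. On $\mathcal A^\circ=\{\det H\prod_ap_a\ne0\}$, every point is regular and the distribution is spanned by the lifted fields. Their brackets at zero are polynomials in $p$, $W$ and $1/\det H$. The points of $\mathcal A^\circ$ that are not good therefore form an algebraic subset $\mathcal B$.

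**A projective line of good read-outs.** Choose $\ell^0\in\Omega$ with $f(\ell^0)\ne0$, and write $\pi_a=e^{\ell_a^0}$. Put

$$Lz=\sum_a\pi_az_ar_a,\qquad Q(z,x)=\sum_a\pi_az_ax_ar_a.$$

For $z\in\ker L$, the linear part of $g_{z,\tau}$ is $Q(z+\tau\mathbf 1,x)$. Since $L\mathbf 1=f(\ell^0)\ne0$, it vanishes only if $(z,\tau)=0$.

Take $U$ of dimension $\min\{n,d+1\}$ from Lemma 5. The map $z\mapsto Q(z,\cdot)|_U$ is injective on $U\cap\ker L$. Its image has dimension at most $d-1$ and does not contain $L|_U$. Choose generic $\beta_1,\dots,\beta_{d+1}$ spanning $U$, and put $l_j=L\beta_j$. The vectors $l_1,\dots,l_{d+1},l_d+l_{d+1}$ are pairwise non-parallel. Lemma 5 gives

$$z\in U\cap\ker L,\quad l_j\wedge Q(z,\beta_j)=0\ \text{ for all }j<d\quad\Longrightarrow\quad z=0. \tag{10}$$

This linear statement remains true over $\mathbb C$.

For $(t,t')$ on the unit sphere of $\mathbb C^2$, use the test read-out with

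$$B=(\beta_1,\dots,\beta_{d-1},\beta_*),\qquad \beta_*=t\beta_d+t'\beta_{d+1},$$

and auxiliary rows $e_1,\dots,e_{d-1},te_d,t'e_d$. For fixed $\varepsilon$, only the last column of $W$ depends on $(t,t')$, and it does so linearly.

Since $l_*=L\beta_*\ne0$, the matrix $[\nabla^2\chi(0),\ B^\top L^\top]$ has rank $d$. The manifold in Eq. (7) and its distribution are thus analytic through $\varepsilon=0$, and the read-outs are regular for small $\varepsilon\ne0$.

Apply Lemma 4 in a chart of this manifold, with $F_z=z^\top\eta$ for $z$ in a basis of $\ker L$. At $\varepsilon=0$, the common kernel of the $dF_z$ is the two-dimensional distribution, so they are independent. Also,

$$K^\top z=\varepsilon^2\{Q(z,Bh)+O(\varepsilon)\}.$$

The forms are therefore $\omega_z=Q(z,Bh)^\top du$, on the leaf

$$\eta=L^\top u,\qquad h_j=\log(1+l_j^\top u)\quad(j<d),\qquad \gamma(h_d)=l_*^\top u,$$

where $\gamma(y)=t(e^{ty}-1)+t'(e^{t'y}-1)$ is non-constant. Wherever $\gamma'(h_d)\ne0$, the equation $d\omega_z=0$ reads

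$$\sum_{j<d}\frac{c_j}{1+l_j^\top u}+\frac{c_*}{\gamma'(h_d)}=0,$$

with $c_j=l_j\wedge Q(z,\beta_j)$ and $c_*=l_*\wedge Q(z,\beta_*)$.

Differentiation along $\ker l_*^\top$ removes the last term and shows that $c_j=0$ unless $l_j$ is parallel to $l_*$. At most one index $j<d$ has this property. If one does, our choice of the $l_j$ forces $t$ and $t'$ to be distinct and non-zero. A non-zero $c_j$ would then make $\gamma'$ an affine function of $\gamma$. Comparing the coefficients of $e^{ty}$ and $e^{t'y}$ would give $t=t'$, a contradiction.

Thus all $c_j$ vanish. By Eq. (10), $z\mapsto d\omega_z$ is injective on $U\cap\ker L$. Lemma 4 and compactness of the sphere give a single $\varepsilon>0$ such that, for all $(t,t')$, no non-zero $dF_z$ with $z\in U\cap\ker L$ annihilates the bracket span.

If $n\le d$, then $U=\mathbb R^n$, and Lemma 4 gives a bracket span of dimension $n$.

If $n>d$, then $B$ is injective and $LB$ has rank two. The covectors $dF_z$ with $z\in\operatorname{col}B\cap\ker L$ form a space of dimension $d-2$. They depend only on $dh$, by Eq. (8), and vanish on the distribution at the origin. That distribution projects to a plane in $h$-space because $B^\top L^\top$ is injective. The projected bracket span therefore has dimension $d$.

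In both cases, every member of the family is good.

**The bad set has codimension at least two.** Good points exist, so $\mathcal B$ is proper. Suppose it has a component of codimension one, with closure $\{\Delta=0\}$ for an irreducible polynomial $\Delta$ on $\mathcal A$. The connected group $\mathrm{GL}_d(\mathbb C)$, acting by changes of activation coordinates, preserves $\mathcal B$ and hence each component. Thus

$$\Delta(p,WS)=(\det S)^e\Delta(p,W)$$

for some integer $e\ge0$.

If $e>0$, then $\Delta$ restricts to a homogeneous polynomial of degree $e$ in $(t,t')$ on the family above. It therefore vanishes at a good point. This is impossible, because goodness is open and points of $\mathcal B$ are dense in $\{\Delta=0\}$.

If $e=0$, scaling $W$ to zero shows that $\Delta$ depends only on $p$. At a generic point of the component, $E$ has full rank and no other component of $\mathcal B$ is present. Nearby, membership of $\mathcal B$ means $N_{\rm ctl}<\min\{n,d\}$, which the flow of $X_1$ preserves. Hence $X_1\Delta=0$ throughout $\{\Delta=0\}\cap\mathcal A^\circ$.

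Fix a smooth point $p$ of $\{\Delta=0\}$ with no zero coordinate. The form $\mathrm{Cov}_p$ is non-degenerate on $\mathbb C^V/\mathbb C\mathbf 1$. Both $\nabla_p\Delta$ and the first score $r^{(1)}$ are non-zero in this space. The identity $X_1\Delta=0$ says that

$$\mathrm{Cov}_p(\nabla_p\Delta,\Pi r^{(1)})=0$$

for every rank-$d$ orthogonal projector $\Pi$, namely the projector onto $\operatorname{col}W$. As $0<d<V-1$, these projectors span all self-adjoint operators. Some self-adjoint operator gives a non-zero value, a contradiction.

**Restriction to activation space.** Almost every real $W$ has the following three properties:

1. The fibre $\mathcal B_W$ has dimension at most $V-3$.
2. $W^\top$ maps every independent pair of rational vectors in $\mathbf 1^\perp$ to an independent pair.
3. The rows indexed by $C$ are in general position.

Fix such a $W$ and any $b$. We claim that the analytic set $\Sigma=\{h:(p_h,W)\in\mathcal B\}$ has dimension at most $d-2$.

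Otherwise it contains a connected analytic manifold of dimension $d-1$. On this manifold consider the $N=V-1$ affine functions $\theta_a=\log\{p_h(a)/p_h(V)\}$. Their Jacobian has rank $d-1$. By property 1, their exponentials have transcendence degree at most $N-2$.

If the $\theta_a$ are rationally independent modulo constants, Ax's theorem gives $N+d-1\le d+(N-2)$, which is false. Otherwise, property 2 shows that the manifold lies in a hyperplane and that there is exactly one rational relation up to scale. Applying Ax's theorem to $N-1$ independent functions gives $(N-1)+(d-1)\le(d-1)+(N-2)$, which is also false. This proves the claim.

**Connectivity.** Along a minimum-disturbance path, $\dot\mu=\sum_{a\in C}\lambda_a(t)(w_a-\mu)$ for some functions $\lambda_a$. Solving this linear equation gives Eq. (4) with $c_0=\exp(-\int\sum_a\lambda_a)>0$. This proves confinement.

If $n>d$, property 3 gives $\mathcal S(h_0)=\mathbb R^d$, and $N_{\rm ctl}=d$ outside $\Sigma$.

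If $n\le d$, let $\mathcal C$ be the $(n-1)$-dimensional affine hull of the rows in $C$, and exclude the null set $\mu(h_0)\in\mathcal C$. In mean coordinates, $\mathcal S(h_0)$ is convex of dimension $n$, and $E$ has rank $n$ on it. Hence $N_{\rm ctl}=n$ on $\mathcal S(h_0)\setminus\Sigma$. These sets are the fibres of the submersion that sends $\mu$ to its direction modulo $\mathcal C$, a point of the sphere $S^{d-n}$. Sard's theorem, applied to the countably many strata of $\Sigma$, shows that almost every fibre meets $\Sigma$ in dimension at most $n-2$.

In both cases, for almost every $h_0$ we have $h_0\notin\Sigma$, and $\Sigma\cap\mathcal S(h_0)$ has codimension at least two in $\mathcal S(h_0)$. Removing it leaves every connected open subset of $\mathcal S(h_0)$ connected. By the orbit theorem, any two remaining points of such a subset are joined within it. This proves reachability.

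For approximation, divide the path into pieces lying in small connected open sets. Move the division points slightly off $\Sigma$, join consecutive points within those sets, and rescale time on each piece. ∎

### 5. Damped control at an internal layer

Let the intervention be followed by the residual block

$$y=h+\sum_ja_j\,\sigma(k_j^\top h+c_j),$$

with at least $d-2$ neurons, where $\sigma$ is analytic on $\mathbb R$ and is not a polynomial. GELU and SiLU are examples. The remaining network supplies an analytic positive-semidefinite Fisher form $\Gamma(y)$ and two analytic objectives $\varphi_i(y)$ on $\mathbb R^d$. Assume their gradients are independent at some point $y_0$. The steering fields are

$$X_i=(G+\alpha I)^{-1}\nabla_h\varphi_i,\qquad G=Dy^\top\,\Gamma\,Dy.$$

**Theorem 9 (full control dimension under damping).** For each $\alpha>0$ and almost every choice of block weights, $N_{\rm ctl}=d$ outside a proper analytic subset of $\mathbb R^d$.

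*Proof.* The fields are analytic in $h$ and the weights, so one example suffices. Put $q_i=\nabla\varphi_i(y_0)$ and $A=\Gamma(y_0)+\alpha I$. The subspaces

$$\Lambda=A^{-1}\operatorname{span}\{q_1,q_2\},\qquad Z=\{q_1,q_2\}^\perp$$

are complementary. Choose linear coordinates $(u_1,u_2)$ on $\Lambda$ and a basis $z_1,\dots,z_{d-2}$ of $Z$. Choose vectors $a$ and $\tilde k_j$ such that $a^\top v=u_2$ and $\tilde k_j^\top v=ju_1$ for $v\in\Lambda$, with $\tilde k_j^\top z_s=\delta_{js}$. Set

$$T(x)=a\sum_{j=1}^{d-2}\sigma(\tilde k_j^\top x).$$

For each $\varepsilon>0$, there are block weights that map $h=y_0+\varepsilon^2x$ to $y=y_0+\varepsilon^2v$, where $v=x+\varepsilon T(x)$. In the coordinate $v$, the fields $Y_i=\varepsilon^2X_i$ satisfy

$$\{A-\alpha\varepsilon(DT(v)+DT(v)^\top)\}Y_i=q_i+O(\varepsilon^2).$$

For $F_s=z_s^\top\{Av-\alpha\varepsilon(T(v)-T(0))\}$, this gives

$$Y_iF_s=\alpha\varepsilon\,\sigma'(\tilde k_s^\top v)\,a^\top Y_i+O(\varepsilon^2).$$

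Lemma 4 applies with leaf $\Lambda$ and

$$d\omega_s=\alpha s\,\sigma''(su_1)\,du_1\wedge du_2.$$

Since $\sigma''$ has infinitely many non-zero Taylor coefficients, a relation $\sum_s\lambda_sd\omega_s=0$ implies $\sum_s\lambda_ss^{j+1}=0$ for infinitely many $j$. The largest $s$ with $\lambda_s\ne0$ would dominate this sum, so all $\lambda_s$ vanish. The bracket span therefore has dimension $d$. ∎

**Remark 10 (a path-independent reference metric).** Suppose the map from $h$ to the read-out activation $h_L$ has invertible Jacobian $J$, and the objectives are token log-odds $q_i^\top h_L$ plus constants, with independent $q_i$. If the damping term is $\alpha J^\top J$, then $(H+\alpha I)\dot h_L\in\operatorname{span}\{q_i\}$. Thus $\mu+\alpha h_L$ stays in a fixed affine subspace of dimension $k$, and steering is locally path independent for every $\alpha\ge0$.

## References

1. S. Amari. Natural gradient works efficiently in learning. *Neural Computation* 10, 251–276 (1998).
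2. D. Picozzi. The information geometry of large language models is shared, learned, and controllable. arXiv:2609.11063 (2026).
3. K. Park, T. Nief, Y. J. Choe and V. Veitch. The information geometry of softmax: probing and steering. arXiv:2602.15293 (2026).
4. S. Wang, J. Zhao, Q. Cao, H. Yao and L. Shu. FishBack: pullback Fisher geometry for optimal activation steering in transformers. arXiv:2605.17231 (2026).
5. Order-invariant online learning forces an exponential family. arXiv:2612.28764 (2026).
6. J. Sweeney. Commutator memory: sparse, path-local reading and steering in language models. arXiv:2609.34348 (2026).
7. S. Marcotte, R. Gribonval and G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. arXiv:2307.00144 (2023); Keep the momentum: conservation laws beyond Euclidean gradient flows. arXiv:2405.12888 (2024).
8. T. Shamir and Y. Yomdin. Repeatability of redundant manipulators: mathematical solution of the problem. *IEEE Transactions on Automatic Control* 33, 1004–1009 (1988).
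9. C. Lobry. Une propriété générique des couples de champs de vecteurs. *Czechoslovak Mathematical Journal* 22, 230–237 (1972).
10. O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley (1978).
11. T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *Journal of the Mathematical Society of Japan* 18, 398–404 (1966).
12. H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Transactions of the American Mathematical Society* 180, 171–188 (1973).
13. J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268 (1971).
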